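\documentclass[11pt]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\K}{\mathrm{K}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CutP}{\mathrm{CUT}^\square}
\newcommand*{\abs}[1]{\lvert#1\rvert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{When triangular elimination preserves \\ the facets of the cut polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Triangular elimination turns an inequality for the cut polytope of a graph $G$ into one for a graph $G'$ in which some edges of $G$ are subdivided and further edges are added. Avis, Imai and Ito gave sufficient conditions for it to preserve facets, and asked for necessary and sufficient conditions on $G$ and $G'$. We prove facet preservation under a weaker condition, which allows adjacent new nodes, and for a more general operation, in which the triangle may be replaced by any facet whose roots span the space of node variables. When $G$ is complete, no condition on $G'$ remains. When $G$ is $130$-connected, our condition is also necessary for triangular elimination, provided $G'$ has no edge of one exceptional type between new nodes. This answers the question for such $G$ whenever the new nodes are independent, as they are in the original theorem. With exceptional edges, deciding facet preservation is coNP-hard. Hence the general question has no efficiently verifiable answer unless $\mathrm{NP}=\mathrm{coNP}$.
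\end{abstract}

\section{Introduction}

\paragraph*{Cut polytope and lifting.}
The cut polytope $\CutP(G)$ is the convex hull of the incidence vectors of the cuts of a graph $G$. Most of its known facets were found for complete graphs~\cite{DL}, so one wants operations that carry them to other graphs. Barahona and Mahjoub~\cite{BM} studied node splitting and edge subdivision, and De~Simone~\cite{DS} studied zero-lifting. Bonato, J\"unger, Reinelt and Rinaldi~\cite{BJRR} use lifting in a cutting plane method for general graphs.

Barahona~\cite{Bar} showed that if two graphs are glued along a clique of at most three nodes, then the facets of the result are those of the two parts. Chimani, Juhnke-Kubitzke, Nover and R\"omer~\cite{CJNR} combined this with Fourier--Motzkin elimination, and obtained facets in which an edge is replaced by a path or by $\K_5$ minus an edge. In these compositions no other edges run between the parts. Such additional edges raise the dimension of the polytope, and they are the main difficulty in this paper.

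\paragraph*{Triangular elimination and Bell inequalities.}
Tight two-party Bell inequalities with two outcomes are facets of $\CutP(\K_{1,r,s})$. Avis, Imai, Ito and Sasaki~\cite{AIIS} derived them from facets for complete graphs by triangular elimination. An unwanted edge $uv$ is removed, and its coefficient is cancelled by a triangle inequality on $u$, $v$ and a new node $w$. The operation has since been used to obtain valid noncontextuality inequalities~\cite{ADO}. It differs from the liftings of Pironio~\cite{Pir} and of Choudhary, Barbosa and Cabello~\cite{CBC}, which enlarge a scenario but remove no edge.

Avis, Imai and Ito~\cite{AII} defined the operation for general graphs $G$ and $G'$. Their main theorem \cite[Theorem~4]{AII} says that facets, apart from certain edge and triangle inequalities, are preserved if every new node satisfies
\begin{equation}\label{eq:aii}
 \N_{G'}(w)\setminus\{u,v\}\subseteq\N_G(u)\cap\N_G(v),
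\end{equation}
where $\N_G$ denotes the neighbourhood in $G$. This forces the new nodes to be independent. For $G=\K_n$ they also treat the case where the removed edges form disjoint cliques and the new nodes of each clique are independent \cite[Theorem~5]{AII}. They end by asking which pairs $(G,G')$ preserve all non-triangle facets. We know of no later progress on this question.

\paragraph*{Our results.}
The \emph{carrier} of a new node is the set of the two ends of the edge it replaces, and the carrier of an old node $v$ is $\{v\}$. An edge of $G'$ is \emph{regular} if the carriers of its two ends together form a clique of $G$.

We prove that facets are preserved, with the same kind of exceptions, whenever all edges of $G'$ are regular (Theorem~\ref{thm:main}). The theorem also allows an edge to be cancelled by a cycle inequality, by any facet of a complete graph on at least three nodes, or by any other facet that is \emph{full} in the sense of Section~\ref{sec:prelim}. It contains both theorems of \cite{AII} quoted above. For $G=\K_n$ every edge is regular, so there is no restriction on $G'$. In particular, a subdivision of a non-triangle facet of $\CutP(\K_n)$ is a facet in an arbitrary host graph if and only if each subdividing path is induced (Corollary~\ref{cor:paths}).

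We then prove a converse. An irregular edge is \emph{exceptional} if its two carriers are disjoint edges whose four ends contain a triangle of $G$. If $G$ is $130$-connected, then every other irregular edge destroys some facet with at least four nodes in its support (Theorem~\ref{thm:necessary}). So in the absence of exceptional edges, regularity is necessary and sufficient.

Finally, exceptional edges make the question coNP-hard, even for $130$-connected graphs (Theorem~\ref{thm:hard}). They therefore cannot be brought into an efficiently verifiable characterization unless $\mathrm{NP}=\mathrm{coNP}$.

\paragraph*{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:general} proves the sufficient condition, and Section~\ref{sec:complete} applies it to complete graphs. Sections~\ref{sec:necessary} and~\ref{sec:hard} prove necessity and hardness. Section~\ref{sec:end} lists what remains open.

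\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple, and an edge is a set of two nodes. We write $G[S]$ for an induced subgraph and $\K_S$ for the complete graph on $S$.

\subsection{Inequalities as quadratic functions}

We use the standard description of valid inequalities as nonnegative quadratic functions; see \cite{BH,DL}. Let $G=(V,E)$ and $\Omega_V=\{-1,1\}^V$. A point $s\in\Omega_V$ gives the cut vector $x_{uv}=(1-s_us_v)/2$, and it \emph{cuts} $uv$ if $s_u\ne s_v$. Let $Q(G)$ be the space of functions
\[
 f(s)=f_\emptyset+\sum_{uv\in E}f_{uv}s_us_v \qquad (s\in\Omega_V).
\]
The coefficients are determined by the function, and $f(-s)=f(s)$. We identify an inequality $a^{\mathrm T}x\le a_0$ with its slack $a_0-a^{\mathrm T}x\in Q(G)$. If $H$ is a subgraph of $G$, we regard $Q(H)$ as a subspace of $Q(G)$.

The function $f$ is \emph{valid} if $f\ge0$ on $\Omega_V$. Its zeros are its \emph{roots}, and they form the set $R(f)$. Its \emph{support} consists of the edges $e$ with $f_e\neq0$ and their ends. We call $f$ a \emph{facet of $G$} if it induces a facet of $\CutP(G)$. This polytope is full-dimensional. Hence a valid nonconstant $f\in Q(G)$ is a facet of $G$ if and only if every $g\in Q(G)$ that vanishes on $R(f)$ is a multiple of $f$. In particular, if a facet of $G$ is a sum of valid members of $Q(G)$, then each summand is a multiple of it.

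A facet is \emph{large} if its support has at least four nodes. The remaining facets are triangle inequalities and edge inequalities $1\pm s_us_v$.

A \emph{cycle form} on a cycle $C$ is a function
\[
 c(s)=\abs{E(C)}-2+\sum_{uv\in E(C)}\epsilon_{uv}s_us_v,
 \qquad \epsilon_{uv}=\pm1,\quad \prod_{uv\in E(C)}(-\epsilon_{uv})=-1.
\]
At every point an odd number of the terms $\epsilon_{uv}s_us_v$ equal $1$, and the roots are the points where exactly one does. These functions are the cycle inequalities, and they are facets of $C$~\cite{BM}. If two cycles meet in exactly one edge and its ends, then two cycle forms on them with opposite signs on that edge add up to a cycle form. Conversely, a cycle form splits in this way along any pair of nonconsecutive nodes.

A \emph{pentagonal form} is a function $\frac12((\pm s_1\pm\dots\pm s_5)^2-1)$. It is a facet of $\K_5$~\cite{BM,DL}, and all its edge coefficients are $\pm1$.

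\subsection{Full facets and zero-lifting}

\begin{definition}[Full]
A set $Z\subseteq\Omega_V$ is \emph{full} if it spans $\RR^V$ linearly. A function on $\Omega_V$ is \emph{full} if its set of roots is full.
\end{definition}

\begin{lemma}\label{lem:full}
A cycle form is full on the nodes of its cycle. Every facet of $\K_n$ with $n\ge3$ is full.
\end{lemma}

\begin{proof}
Let $v$ be a node of the cycle, and take a root whose positive term is on an edge at $v$. Changing the sign of $s_v$ gives another root. So every unit vector is in the span of the roots.

Let $f$ be a facet of $\K_n$, and suppose a linear form $\ell\ne0$ vanishes on $R(f)$. Then each $s_v\ell$ is a nonzero multiple of $f$. Hence every product $s_us_v$ is constant on the set where $\ell\neq0$, and this set has at most two points. But a nonzero linear form is nonzero on at least half of the $2^n$ points.
\end{proof}

\begin{lemma}\label{lem:zero}
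Let $Z\subseteq\Omega_S$ be full, and let $X$ be disjoint from $S$. Then $Z\times\Omega_X$ is full, and every $g\in Q(\K_{S\cup X})$ that vanishes on it belongs to $Q(\K_S)$. Consequently, a full facet of an induced subgraph of $G$ is a full facet of $G$.
\end{lemma}

\begin{proof}
Fullness is clear. Write $g=g_0+\sum_{x\in X}s_x\ell_x+\sum_{xy\subseteq X}g_{xy}s_xs_y$, where $g_0\in Q(\K_S)$ and the $\ell_x$ are linear forms on $\RR^S$. At each point of $Z$ this vanishes for all values of the variables in $X$. So $g_{xy}=0$, and $\ell_x$ vanishes on $Z$, which gives $\ell_x=0$.
\end{proof}

\section{Elimination for general graphs}\label{sec:general}

\subsection{Definition and validity}

\begin{definition}[Elimination for graphs]
Let $G=(V,E)$ and $F\subseteq E$. Let $W_e$, $e\in F$, be pairwise disjoint and possibly empty sets of new nodes. An \emph{elimination} of $G$ is any graph $G'=(V',E')$ with
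\[
 V'=V\cup\bigcup_{e\in F}W_e,\qquad E'\cap E=E\setminus F.
\]
For $e\in F$, let $H_e$ be $G'[e\cup W_e]$ with the edge $e$ put back. The elimination is \emph{triangular} if each $W_e$ consists of one node $w_e$, adjacent to both ends of $e$.
\end{definition}

\begin{definition}[Elimination for inequalities]
Let $f\in Q(G)$ be valid. For $e\in F$ with $f_e\ne0$, choose a valid $h_e\in Q(H_e)$ whose coefficient on $e$ is $-f_e$. For $e\in F$ with $f_e=0$, put $h_e=0$. Then
\[
 f'=f+\sum_{e\in F}h_e
\]
is an \emph{elimination} of $f$. It is \emph{triangular} if $G'$ is triangular and each $h_e$ is $\abs{f_e}$ times a cycle form on the triangle $H_e$.
\end{definition}

Clearly $f'$ is valid and belongs to $Q(G')$. The triangular case is the operation of \cite{AII}. In that case different choices of the $h_e$ differ by changing the signs of some variables $s_{w_e}$, so they do not affect whether $f'$ is a facet.

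\begin{definition}[Regular edge]
The \emph{carrier} of $x\in V'$ is $\kappa(x)=\{x\}$ if $x\in V$, and $\kappa(x)=e$ if $x\in W_e$. An edge $xy\in E'$ is \emph{regular} if $\kappa(x)\cup\kappa(y)$ is a clique of $G$. For $e\in F$, let $A_e\subseteq V$ be the union of $e$ and the carriers of all neighbours in $G'$ of the nodes of $W_e$.
\end{definition}

\subsection{Facets and elimination}

\begin{theorem}\label{thm:main}
Let $G'$ be an elimination of $G$, and let $f'=f+\sum_{e\in F} h_e$ be an elimination of $f$. Then $f'$ is a facet of $G'$ under the following conditions.
\begin{enumerate}[(i)]
\item $f$ is a facet of $G$, and each nonzero $h_e$ is a full facet of $H_e$.
\item Every edge of $G'$ is regular.
\item For each $e=uv\in F$, the support of $f$ is neither the single edge $uv$ nor a triangle $uvp$ with $p\in A_e$.
\end{enumerate}
If moreover $f$ is full, then so is $f'$.
\end{theorem}

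Condition (iii) holds for every large facet. In the triangular case, the requirement on the $h_e$ holds by Lemma~\ref{lem:full}.

\begin{remark}
Theorem~4 of \cite{AII} is the triangular case with independent new nodes. Indeed, \eqref{eq:aii} then says that the edges at $w_e$ are regular, we have $A_e=\N_{G'}(w_e)$, and the support condition of that theorem implies (iii). That theorem must be read as adding no edge between old nodes, since a chord destroys a cycle inequality. Here such edges are excluded by (ii).
\end{remark}

The proof in \cite{AII} exhibits independent roots. We instead collapse $G'$ onto $G$ in all the ways that the roots of the $h_e$ permit, and compare the results. The comparison uses the following lemma, which plays the role of \cite[Proposition~6]{AII}.

\begin{lemma}\label{lem:factor}
Let $f$ be a facet of $G$ and $uv\in E$. Suppose $f=(s_u+\epsilon s_v)\ell$ on $\Omega_V$, where $\epsilon=\pm1$ and $\ell=\sum_p\ell_ps_p$. Then the support of $f$ is the edge $uv$ or a triangle $uvp$ with $\ell_p\ne0$.
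\end{lemma}

\begin{proof}
Put $\mu=s_u+\epsilon s_v$, and let $p$ range over $V\setminus\{u,v\}$. Since $\mu s_v=\epsilon\mu s_u$, we have $f=\mu(\alpha s_u+\sum_p\ell_ps_p)$ for some $\alpha$. Validity at the points with $s_u=\epsilon s_v=1$ gives $\alpha\ge\sum_p\abs{\ell_p}$. Thus
\[
 f=\Bigl(\alpha-\sum_p\abs{\ell_p}\Bigr)\mu s_u+\sum_p\mu\bigl(\abs{\ell_p}s_u+\ell_ps_p\bigr)
\]
is a sum of valid functions. They lie in $Q(G)$, because $uv\in E$, $f_{up}=\ell_p$ and $f_{vp}=\epsilon\ell_p$. So $f$ is a multiple of one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an order of the ends of each $e=uv\in F$. For $\epsilon=\pm1$, let $R_e^\epsilon$ be the set of $\eta\in\Omega_{W_e}$ such that $(s_u,s_v,s|_{W_e})=(1,\epsilon,\eta)$ is a root of $h_e$. Every $h_e$ is full, including $h_e=0$. Hence $R_e^\epsilon\neq\emptyset$, for otherwise $s_u+\epsilon s_v$ would vanish on $R(h_e)$.

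Let $D_e$ be the set of differences $\eta-\eta'$ with $\eta,\eta'$ both in $R_e^+$ or both in $R_e^-$. Then
\begin{equation}\label{eq:span}
 D_e \text{ spans } \RR^{W_e}.
\end{equation}
Indeed, a linear form $\ell$ on $\RR^{W_e}$ that vanishes on $D_e$ has a constant value $\alpha^\pm$ on $R_e^\pm$. So $\ell-\alpha^+(s_u+s_v)/2-\alpha^-(s_u-s_v)/2$ vanishes on $R(h_e)$, and $\ell=0$.

Let $T\subseteq\Omega_{V'}$ be the set of common roots of the $h_e$. The points of $T$ above $s\in\Omega_V$ form the nonempty product
\begin{equation}\label{eq:fibre}
 \prod_{e=uv\in F}s_uR_e^{s_us_v},
\end{equation}
and $R(f')$ consists of the points of $T$ above $R(f)$. Let $g\in Q(G')$ vanish on $R(f')$. We must show that $g$ is a multiple of $f'$.

\smallskip\noindent
\emph{Step 1: for some $\lambda$, the function $g-\lambda f'$ vanishes on all of $T$.}
A \emph{choice} $k$ selects $\eta_e^+\in R_e^+$ and $\eta_e^-\in R_e^-$ for every $e\in F$. Define $\Phi_k\colon\Omega_V\to T$ by keeping the coordinates in $V$ and putting
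\[
 \Phi_k(s)|_{W_e}=\frac{s_u+s_v}{2}\,\eta_e^++\frac{s_u-s_v}{2}\,\eta_e^-\qquad(e=uv\in F).
\]
By \eqref{eq:fibre}, the images of these maps cover $T$. Also $f'\circ\Phi_k=f$, so $f'$ is nonconstant.

Each coordinate function $\Phi_k(s)_x$ equals $s_p$ or $-s_p$ for some $p\in\kappa(x)$. By (ii), it follows that $g\circ\Phi_k\in Q(G)$. This function vanishes on $R(f)$, so $g\circ\Phi_k=\lambda_kf$ for some $\lambda_k$.

Suppose $k$ and $k'$ differ only in $\eta_e^\epsilon$, where $e=uv$. Then $\Phi_{k'}(s)-\Phi_k(s)$ is $s_u+\epsilon s_v$ times a constant vector supported on $W_e$. Expanding the terms of $g$ on the edges that meet $W_e$ gives
\[
 (\lambda_{k'}-\lambda_k)f=(s_u+\epsilon s_v)\ell,
\]
where $\ell$ is a linear form in the variables of $A_e$. Lemma~\ref{lem:factor} and (iii) give $\lambda_{k'}=\lambda_k$. Any two choices are connected by such changes, so all $\lambda_k$ have a common value $\lambda$. This proves Step~1.

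\smallskip\noindent
\emph{Step 2: if $g\in Q(G')$ vanishes on $T$, then $g=0$.}
Let $e=uv$ and $e'=u'v'$ be distinct edges of $F$, and let $\delta\in D_e$ and $\delta'\in D_{e'}$. The pair $(s_us_v,s_{u'}s_{v'})$ takes all four values on $\Omega_V$. So some product \eqref{eq:fibre} contains four points that form a parallelogram with sides $\delta$ and $\delta'$. The alternating sum of $g$ over these points gives
\[
 \sum_{x\in W_e,\ y\in W_{e'}}g_{xy}\delta_x\delta'_y=0,
\]
where coefficients on nonedges are zero. By \eqref{eq:span}, $g$ has no terms between $W_e$ and $W_{e'}$.

Let $g_e$ be the sum of the terms of $g$ on the edges of $H_e$ other than $e$. For $\eta,\eta'\in R_e^\epsilon$, compare two points of $T$ with $(s_u,s_v)=(1,\epsilon)$ that differ only on $W_e$. We obtain
\[
 g_e(1,\epsilon,\eta)-g_e(1,\epsilon,\eta')+\sum_{p\in V\setminus e}s_p\sum_{x\in W_e}g_{xp}(\eta_x-\eta'_x)=0
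\]
for all values of the $s_p$. By \eqref{eq:span}, $g$ has no terms between $W_e$ and $V\setminus e$. Moreover $g_e(1,\epsilon,\cdot)$ is constant on $R_e^\epsilon$, so $g_e=\alpha_e+\beta_es_us_v$ on $R(h_e)$ for some $\alpha_e,\beta_e$.

We now have $g=g_0+\sum_eg_e$ with $g_0\in Q(G'[V])$, and
\[
 g_0+\sum_{e=uv\in F}(\alpha_e+\beta_es_us_v)=0\quad\text{on }\Omega_V.
\]
Since $g_0$ has no terms on $F$, every $\beta_e$ is zero. Thus $g_e-\alpha_e\in Q(H_e)$ vanishes on $R(h_e)$ and is a multiple of $h_e$; this is also true when $h_e=0$. It has no term on $e$, so it is zero. Therefore $g=g_0+\sum_e\alpha_e=0$.

\smallskip
The two steps show that $f'$ is a facet. Finally, let $f$ be full, and let a linear form vanish on $R(f')$. For each $e=uv\in F$, both values of $s_us_v$ occur on $R(f)$. By \eqref{eq:fibre} and \eqref{eq:span}, the form has no terms in $W_e$. So it is a form on $\RR^V$ that vanishes on $R(f)$, and it is zero.
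\end{proof}

\section{Elimination from $\K_n$}\label{sec:complete}

If $G$ is complete, every edge of $G'$ is regular. Theorem~\ref{thm:main} and Lemmas~\ref{lem:full} and~\ref{lem:zero} give the following.

\begin{corollary}\label{cor:complete}
Let $f$ be a large facet of $\K_n$, and let $G'$ be any elimination of $\K_n$. Let $f'$ be an elimination of $f$ in which each nonzero $h_e$ is a full facet of $H_e$. Then $f'$ is a full facet of $G'$, and of every graph that has $G'$ as an induced subgraph. In particular, every triangular elimination of a non-triangle facet of $\K_n$, $n\geq3$, is a facet.
\end{corollary}

\begin{example}
Let $G=\K_n$ with $n\ge5$, let $F=\{12,13\}$, and let $G'$ be $\K_{n+2}$ with $F$ deleted. Corollary~\ref{cor:complete} applies. Theorem~4 of \cite{AII} does not, because the new nodes are adjacent. Theorem~5 of \cite{AII} does not, because $F$ is not the edge set of disjoint cliques. Nor can the first theorem be applied to one edge at a time: once $12$ is removed, the edge from $w_{13}$ to $2$ violates \eqref{eq:aii}, and the other order is symmetric.
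\end{example}

For subdivisions we obtain an exact condition in an arbitrary host graph.

\begin{corollary}\label{cor:paths}
Let $f$ be a large facet of $\K_V$, and let $H$ be a graph whose node set contains $V$. For each edge $e$ of the support of $f$, let $P_e$ be a path of $H$ joining the ends of $e$. Assume that the interiors of these paths are disjoint from each other and from $V$. For each $P_e$ of length at least two, add to $f$ a positive multiple $h_e$ of a cycle form on $P_e+e$ that cancels the coefficient on $e$. The result $f'$ is a facet of $H$ if and only if every $P_e$ is an induced path of $H$.
\end{corollary}

\begin{proof}
If all the paths are induced, apply Corollary~\ref{cor:complete}, taking for $F$ the pairs in $V$ that are nonadjacent in $H$. Let $W_e$ be the interior of $P_e$ if $f_e\neq0$, and empty otherwise.

Suppose $P_e$ has a chord $xy$ in $H$. If $xy=e$, put $h=h_e$. Otherwise split $h_e$ along $xy$, and let $h$ be the part whose cycle avoids the edge $e$. In both cases $h$ and $f'-h$ are valid members of $Q(H)$. The coefficient on $xy$ is nonzero in $h$ and zero in $f'$. So $f'$ is not a facet.
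\end{proof}

\section{Necessity for highly connected graphs}\label{sec:necessary}

From now on, $G'$ is a triangular elimination of $G$.

\begin{definition}[Facet preserving pair, exceptional edge]
The pair $(G,G')$ is \emph{facet preserving} if the triangular elimination of every large facet of $G$ is a facet of $G'$. An edge $xy$ of $G'$ is \emph{exceptional} if it is not regular, $\kappa(x)$ and $\kappa(y)$ are disjoint edges, and $G[\kappa(x)\cup\kappa(y)]$ contains a triangle.
\end{definition}

As in \cite[Proposition~6]{AII}, we set edge inequalities aside along with triangle inequalities. An edge inequality on an edge of $F$ always becomes a sum of two edge inequalities, whatever $G'$ is.

\begin{theorem}\label{thm:necessary}
Let $G$ be $130$-connected. If $(G,G')$ is facet preserving, then every edge of $G'$ is regular or exceptional. Hence, if $G'$ has no exceptional edge, then $(G,G')$ is facet preserving if and only if every edge of $G'$ is regular.
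\end{theorem}

There are no exceptional edges if $G$ is triangle-free, if $F$ is a star, or if the new nodes are independent. The last case shows that the condition of \cite{AII} is exact in its own setting.

\begin{corollary}
Let $G$ be $130$-connected, and let the new nodes be independent in $G'$. Then $(G,G')$ is facet preserving if and only if $G'$ has no new edge between old nodes and every new node satisfies \eqref{eq:aii}.
\end{corollary}

To prove the theorem, we find a cycle in which the offending edge becomes a chord. Up to two edges of this cycle may be missing from $G$. We replace each by a subdivision of $\K_5$ minus an edge, as in the facets of \cite{CJNR}, and use Corollary~\ref{cor:complete} to deal with all the other edges of $G$.

We need a theorem of Thomas and Wollan~\cite{TW}: every $10k$-connected graph is $k$-linked. This means that any $k$ disjoint pairs of nodes can be joined, pair by pair, by $k$ node-disjoint paths.

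\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
By Theorem~\ref{thm:main}, only the first assertion needs proof. Let $xy\in E'$ be neither regular nor exceptional, and put $S_0=\kappa(x)\cup\kappa(y)$.

\smallskip\noindent
\emph{The cycle.}
We choose a cycle $C$ in $\K_V$ as follows.
\begin{itemize}
\item If $\abs{S_0}=2$, then $x$ and $y$ are nonadjacent nodes of $G$. The cycle consists of $xy$ and an induced path of $G$ from $x$ to $y$, which is chosen below.
\item If $\abs{S_0}=3$, let $C$ be the triangle on $S_0$. At least one of its edges is a carrier, and so lies in $E$.
\item If $\abs{S_0}=4$, let the carriers be $uv$ and $pq$. Since $G[S_0]$ has no triangle, each end of either carrier has a nonneighbour in the other. After renaming, $up,vq\notin E$. Let $C$ be the cycle $u,v,p,q$.
\end{itemize}
Let $a_jb_j$, $1\le j\le r$, be the edges of $C$ that are not in $E$. Then $r\le2$, and $C$ has no chord in $G$.

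For each $j$, choose three neighbours of $a_j$ outside $S_0$, with all these nodes distinct. Let $S_j$ consist of them and $a_j,b_j$. The set $S=S_0\cup\dots\cup S_r$ has at most $10$ nodes. List the nonadjacent pairs inside each $S_j\setminus\{a_j\}$, and also the pair $xy$ if $\abs{S_0}=2$. At most $12$ pairs are listed.

For each end of each listed pair, choose a neighbour outside $S$, again all distinct. The graph $G-S$ is $120$-connected. By the theorem of Thomas and Wollan, the listed pairs can therefore be joined in $G$ by paths whose interiors are disjoint from each other and from $S$. Shorten each path within its own nodes so that it is induced. This also completes $C$ in the first case.

\smallskip\noindent
\emph{The facet.}
Let $c$ be a cycle form on $C$. For each $j$, take a pentagonal form on $S_j$ whose coefficient on $a_jb_j$ is opposite to that of $c$. For every listed pair inside $S_j\setminus\{a_j\}$, cancel its coefficient by adding a cycle form on the pair and its path. Call the result $q_j$, and put
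\[
 f=c+q_1+\dots+q_r.
\]

Let $G_j$ be $G$ with the edges $a_ib_i$, $i>j$, added. Let $V_j$ be the set of nodes used by $c,q_1,\dots,q_j$. We claim that $f^{(j)}=c+q_1+\dots+q_j$ is a full facet of $G_j[V_j]$. For $j=0$, this graph is $C$. For $j\geq1$, regard $G_j[V_j]$ as an elimination of $\K_{S_j}$. The new nodes for a listed pair are the interior nodes of its path, and the corresponding graph $H_e$ is a cycle. The new nodes for $a_jb_j$ are $V_{j-1}\setminus\{a_j,b_j\}$. The corresponding graph is $G_{j-1}[V_{j-1}]$, and the cancelling function is its full facet $f^{(j-1)}$. Corollary~\ref{cor:complete} proves the claim.

By Lemma~\ref{lem:zero}, $f$ is a facet of $G$. It is large, since $r=0$ occurs only when $C$ has four nodes.

\smallskip\noindent
\emph{Its triangular elimination.}
The supports of $c,q_1,\dots,q_r$ share no edge of $G$. Therefore $f'=c'+q'_1+\dots+q'_r$, where each summand has received the triangle forms for the edges of $F$ in its own support. All summands are valid. The function $c'$ is a cycle form on a subdivision $C'$ of $C$, and $q'_j$ is supported in $E'\cup\{a_jb_j\}$. The coefficient of $f'$ on $xy$ is zero.

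If $\abs{S_0}=2$, then $a_1b_1=xy\in E'$. So $c'$ and $q'_1$ both lie in $Q(G')$, and both have a nonzero coefficient on $xy$.

Otherwise $x$ and $y$ are nonconsecutive nodes of $C'$. Split $c'$ into two cycle forms along $xy$, and add each $q'_j$ to the one whose cycle contains $a_jb_j$. This writes $f'$ as a sum of two valid members of $Q(G')$. Both have a nonzero coefficient on $xy$, because one of $x,y$ subdivides an edge of $C$ and so occurs in no $q'_j$.

In either case the summands are not multiples of $f'$, so $f'$ is not a facet.
\end{proof}

\begin{remark}\label{rem:three}
The theorem fails for $3$-connected graphs. Let $G$ consist of two copies of $\K_6$ sharing a triangle. Take $u,v$ in the first copy only and $p$ in the second only. Eliminate $uv$, and join the new node to $u$, $v$ and $p$. The edge to $p$ is neither regular nor exceptional. By \cite{Bar}, every facet of $G$ is a facet of one of the copies, so Corollary~\ref{cor:paths} shows that the pair is facet preserving.
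\end{remark}

\section{Exceptional edges and complexity}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Given a graph $G$ and a triangular elimination $G'$, it is coNP-hard to decide whether $(G,G')$ is facet preserving. This holds even if $G$ is $130$-connected and every edge of $G'$ is regular or exceptional.
\end{theorem}

From a 3-CNF formula we construct, in polynomial time, a pair that fails to be facet preserving exactly when the formula is satisfiable. The combinatorial part follows the familiar reduction to paths avoiding forbidden pairs~\cite{GMO}.

\subsection{Construction of the graphs}

Let the formula have $m\ge1$ clauses, each with three occurrences of literals. Two distinct occurrences \emph{conflict} if they are in the same clause or are complementary. Let $U$ consist of
\begin{itemize}
\item \emph{hubs} $z_0,\dots,z_{m+2}$,
\item two \emph{private} pairs of nodes for each occurrence, and
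\item one pair of nodes for each conflict.
\end{itemize}
An occurrence in clause $j$ has a \emph{route} $r_0,r_1,\dots,r_{2k+1}$, with $r_0=z_{j-1}$ and $r_{2k+1}=z_{j+2}$. The pairs $(r_1,r_2),\dots,(r_{2k-1},r_{2k})$ are its first private pair, then the pairs of all its conflicts, and then its second private pair. The pair of a conflict appears in two routes. We list its nodes in opposite orders if the two occurrences are in the same clause, and in the same order otherwise.

Let $G_0$ be $\K_U$ with the edges $r_ir_{i+1}$ of all routes deleted. For each route of clause $j$ and each of its nodes $r_i$, put into $F$ the following edge $e$, with an \emph{apex} $\pi(e)$:
\[
 e=r_iz_{j+1},\ \ \pi(e)=z_j\quad(i\text{ even});\qquad
 e=r_iz_j,\ \ \pi(e)=z_{j+1}\quad(i\text{ odd}).
\]
Put $t_j=z_{j-1}z_{j+1}$. The first edge obtained from the route is $t_j$ and the last is $t_{j+1}$, and consistently $\pi(t_j)=z_j$. By the rule on orders, all the other edges, over all routes, are distinct.

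Two edges of $F$ obtained from consecutive nodes of a route form a \emph{link}. The links define a graph $\Lambda$ with node set $F$. For each clause $j$, it has three internally disjoint paths from $t_j$ to $t_{j+1}$, one for each occurrence.

Every deleted edge at a hub joins a private node of some clause $j$ to $z_{j-1}$ or $z_{j+2}$. Hence $F\subseteq E(G_0)$, and the following hold.
\begin{enumerate}[(a)]
\item For $e\in F$, the set $e\cup\{\pi(e)\}$ is a triangle of $G_0$.
\item If $ee'$ is a link, then $e\cap e'=\emptyset$, $\pi(e)\in e'$, $\pi(e')\in e$, and $\pi(e)\pi(e')\in E(G_0)\setminus F$. The other two nodes of $e\cup e'$ form its only nonadjacent pair, which we call the \emph{gap} of the link.
\item The paths of two conflicting occurrences contain two distinct links with the same gap.
\end{enumerate}

Let $\nu$ be the number of links. The graph $G$ has node set $V=U\cup Y\cup X\cup B$, where $\abs{Y}=2\nu$, the set $X$ consists of $9\nu+1$ disjoint pairs $x_jx'_j$, and $\abs{B}=9(9\nu+1)$. All pairs of nodes are edges, except
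\begin{itemize}
\item the nonedges of $G_0$,
\item the pairs inside $U\cup Y$ that meet $Y$, and
\item the pairs $x_jx'_j$.
\end{itemize}
The nodes of $B$ are adjacent to all other nodes and $\abs{B}\ge130$, so $G$ is $130$-connected.

To obtain $G'$, subdivide each $e\in F$ by a node $w_e$, add the edge $w_ew_{e'}$ for each link $ee'$, and add the two edges $w_e\pi(e)$ for $e\in\{t_1,t_{m+1}\}$. By (a) and (b), the edges that come from links are exceptional, and all others are regular.

\subsection{From a destroyed facet to a satisfying assignment}

\begin{lemma}\label{lem:no}
If $(G,G')$ is not facet preserving, then the formula is satisfiable.
\end{lemma}

\begin{proof}
Let $f$ be a large facet of $G$ such that $f'$ is not a facet. Take $g\in Q(G')$ that vanishes on $R(f')$ and is not a multiple of $f'$. Let $D$ be the set of links $ee'$ with $g_{w_ew_{e'}}\ne0$. Theorem~\ref{thm:main}, applied to $G'$ without its exceptional edges, shows that $D\ne\emptyset$.

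For $e=uv\in F$, write $h_e=\abs{f_e}(s_{w_e}-\alpha_e s_u)(s_{w_e}-\beta_e s_v)$ with signs $\alpha_e,\beta_e$, which are arbitrary if $f_e=0$. Put
\[
 \mu_e=(\alpha_es_u+\beta_es_v)/2,\qquad d_e=(\alpha_es_u-\beta_es_v)/2.
\]
Every root of $f$ extends to a root of $f'$ by $s_{w_e}=\mu_e+\tau_ed_e$, for any signs $\tau_e$. Substitute this into $g$, and take the coefficients of $\tau_e\tau_{e'}$ and $\tau_e$. We find that the following functions vanish on $R(f)$:
\begin{equation}\label{eq:relations}
 d_ed_{e'}\quad(ee'\in D),\qquad
 d_e\Bigl(\sum_{p\in V}g_{w_ep}s_p+\sum_{e':\,ee'\in D}g_{w_ew_{e'}}\mu_{e'}\Bigr)\quad(e\in F).
\end{equation}

Suppose $e=uv\notin\{t_1,t_{m+1}\}$ lies in exactly one link $ee'$ of $D$. The only neighbours of $w_e$ in $V$ are $u$ and $v$. One of $\mu_{e'}\pm d_{e'}$ is $\pm s_{\pi(e)}$. So \eqref{eq:relations} gives a function
\[
 d_e\,(g_{w_eu}s_u+g_{w_ev}s_v+\gamma s_{\pi(e)}),\qquad\gamma\ne0,
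\]
that vanishes on $R(f)$. It is nonzero, involves three nodes, and lies in $Q(G)$ by (a). This is impossible, since $f$ is a large facet. Hence only $t_1$ and $t_{m+1}$ can have degree one in $D$. In particular, $D$ is a union of whole paths of occurrences.

Suppose two distinct links of $D$ have the same gap. Their functions $d_ed_{e'}$ have different supports and zero constant terms. By (b), their sum or their difference is a nonzero member of $Q(G)$, and it vanishes on $R(f)$. It cannot be a multiple of $f$, because the constant term of $f$ is its mean, which is positive. So by (c), no two occurrences used by $D$ conflict.

Thus $D$ uses at most one occurrence from each clause. It uses exactly one, because it is nonempty and none of $t_2,\dots,t_m$ has degree one. No two of these literals are complementary, so they can all be made true.
\end{proof}

\subsection{From a satisfying assignment to a destroyed facet}

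\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $(G,G')$ is not facet preserving.
\end{lemma}

The facet will be assembled from pure hypermetric inequalities. We need the following variant of the usual exchange proof that these are facets (see \cite[Chapter~28]{DL}).

\begin{lemma}\label{lem:slack}
Let $Z\subseteq\Omega_S$ be full, let $\ell$ be a signed sum of six of the variables of $S$, and let $J$ be a set of nine new nodes. Put
\[
 q=\tfrac12\Bigl(\bigl(\ell+\textstyle\sum_{b\in J}s_b\bigr)^2-1\Bigr),
\]
and let $Z^+$ be the set of roots of $q$ in $Z\times\Omega_J$. Then $q$ is valid, and $Z^+$ is full and projects onto $Z$. Every $g\in Q(\K_{S\cup J})$ that vanishes on $Z^+$ has the form $\lambda q+g_0$, where $g_0\in Q(\K_S)$ vanishes on $Z$.
\end{lemma}

\begin{proof}
The quantity being squared is odd, so $q\ge0$. Above $s\in Z$, the set $Z^+$ is given by $\sum_{b\in J}s_b=-\ell(s)\pm1$. These are two consecutive odd numbers between $-7$ and $7$. In a cube of dimension seven or nine, the points with these two coordinate sums span the whole space affinely. Indeed, at least one of the two layers spans its hyperplane, and the other is nonempty. So $Z^+$ projects onto $Z$ and is full.

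Write $g=g_1+\sum_{b\in J}s_b\ell_b+\sum_{bc\subseteq J}g_{bc}s_bs_c$, where $g_1\in Q(\K_S)$ and the $\ell_b$ are linear forms on $\RR^S$. Exchanging opposite values of $s_b$ and $s_{b'}$ in a point of $Z^+$ gives
\[
 \ell_b(s)-\ell_{b'}(s)+\sum_{c\in J\setminus\{b,b'\}}(g_{bc}-g_{b'c})s_c=0.
\]
This holds for every $s\in Z$ and on both layers of the remaining seven variables. Therefore $g_{bc}=g_{b'c}$, and $\ell_b=\ell_{b'}$ because $Z$ is full. Let $\lambda$ be the common value of the $g_{bc}$. Then $g-\lambda q=g_0+\ell'\sum_{b\in J}s_b$, with $g_0\in Q(\K_S)$ and $\ell'$ linear on $\RR^S$. The sum takes two values above each point of $Z$. Hence $g_0$ and $\ell'$ vanish on $Z$, and $\ell'=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Choose a true occurrence in each clause. Their paths form a path $e_0,\dots,e_N$ in $\Lambda$ from $t_1$ to $t_{m+1}$, with $N\le\nu$. The chosen occurrences do not conflict, so their routes share only hubs. It follows that the $N$ links of this path have distinct gaps. Also, $e_0,\dots,e_N$ form a forest: the edges $t_j$ form two paths on the hubs, and each other $e_i$ attaches a different non-hub node to a hub. Put
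\[
 Z=\{s\in\Omega_U: \text{for no $i$ does $s$ cut both $e_i$ and $e_{i+1}$}\}.
\]

\smallskip\noindent
\emph{Step 1: $Z$ is full, and no nonzero member of $Q(G_0)$ vanishes on $Z$.}
Extend the forest to a spanning tree of $\K_U$, with edge set $T$. For $A\subseteq T$, let $s^A$ be a point that cuts exactly the tree edges in $A$. For $e=uv\in T$, put $\delta_e=s_u-s_v$. One coordinate and the $\delta_e$ form a basis of the linear forms. Evaluating in this basis shows that the points $s^A$ with $\abs{A}\le1$ span $\RR^U$, and these points lie in $Z$.

Put $\psi_\emptyset=1$, $\psi_{\{e\}}=\delta_e^2$ and $\psi_{\{e,e'\}}=\delta_e\delta_{e'}$. Then $\psi_A(s^{A'})\ne0$ if and only if $A\subseteq A'$. So these $1+\binom{\abs{U}}2$ functions are independent, and form a basis of $Q(\K_U)$. If $\abs{A}\le2$, then $s^A\in Z$ unless $A=\{e_i,e_{i+1}\}$ for some $i$. Evaluating at these points in order of $\abs{A}$, we see that a member of $Q(\K_U)$ that vanishes on $Z$ is a combination of the functions $\delta_{e_i}\delta_{e_{i+1}}$. Each of these has exactly one term on a nonedge of $G_0$, namely its gap. The gaps are distinct, so no nonzero combination lies in $Q(G_0)$.

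\smallskip\noindent
\emph{Step 2: a valid function whose roots project onto $Z$.}
For $0\le i<N$, take nodes $y_i,y'_i\in Y$, all distinct. With $e_i=uv$ and $e_{i+1}=u'v'$, put
\[
 \phi_i=4-(s_{y_i}+s_{y'_i})(s_u+s_v)-(s_{y_i}-s_{y'_i})(s_{u'}+s_{v'}).
\]
Then $\phi_i\ge0$, with equality exactly when $s_{y_i}=s_{y'_i}=s_u=s_v$ or $s_{y_i}=-s_{y'_i}=s_{u'}=s_{v'}$. So the set $Z_1\subseteq\Omega_{U\cup Y}$ of roots of $\phi=\sum_i\phi_i$ projects onto $Z$.

Above the all-ones point of $Z$, the pair $(s_{y_i},s_{y'_i})$ may be $(1,1)$ or $(1,-1)$. Cutting a single tree edge between the disjoint edges $e_i$ and $e_{i+1}$ gives a point of $Z$ with $s_u=s_v=1$ and $s_{u'}=s_{v'}=-1$. Above it, the pair may be $(1,1)$ or $(-1,1)$. The unused variables of $Y$ are free. Thus the span of $Z_1$ contains all unit vectors of $Y$. Since $Z$ is full, so is $Z_1$.

\smallskip\noindent
\emph{Step 3: a facet of $G$ whose roots project onto $Z$.}
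List the negatives of the $8N$ nonconstant terms of $\phi$, and the $N+1$ terms $-s_us_v$ with $uv\in\{e_0,\dots,e_N\}$. Write this list as $\epsilon_js_{a_j}s_{b_j}$ with $\epsilon_j=\pm1$, for $1\le j\le M=9N+1$. Take disjoint sets $B_1,\dots,B_M\subseteq B$ of nine nodes each. With indices modulo $M$, put
\[
 L_j=s_{a_j}+\epsilon_js_{b_j}+(s_{x_j}+s_{x'_j})+(s_{x_{j+1}}-s_{x'_{j+1}})+\sum_{b\in B_j}s_b,
 \qquad q_j=\tfrac12(L_j^2-1),
\]
and let $f=\phi+\sum_jq_j$. This function is valid. The only nonconstant term of $q_j$ inside $U\cup Y$ is $\epsilon_js_{a_j}s_{b_j}$, so the nonconstant terms of $\phi$ cancel. The pair $x_jx'_j$ has coefficient $1$ in $q_j$ and $-1$ in $q_{j-1}$. Hence $f\in Q(G)$, and $f_{e_i}=-1$ for all $i$.

The set $R(f)$ arises from $Z_1$ by first adding free variables for $X$ and the unused nodes of $B$, and then applying the extension of Lemma~\ref{lem:slack} for $j=1,\dots,M$. So it projects onto $Z$. Let $g\in Q(G)$ vanish on $R(f)$. Lemma~\ref{lem:slack}, applied for $j=M,\dots,1$, and then Lemma~\ref{lem:zero} give
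\[
 g=g_0+\sum_j\lambda_jq_j,\qquad g_0\in Q(\K_{U\cup Y}).
\]
The coefficient on the nonedge $x_jx'_j$ is $\lambda_j-\lambda_{j-1}$, so all $\lambda_j$ have a common value $\lambda$. Now $g-\lambda f$ lies in $Q(G)$ and involves only $U\cup Y$, so it lies in $Q(G_0)$. It vanishes on $Z$, and is zero by Step~1. Thus $f$ is a facet of $G$. It is large, since its support contains $B_1$.

\smallskip\noindent
\emph{Step 4: $f'$ is not a facet.}
Write $w_i=w_{e_i}$ and $\pi_i=\pi(e_i)$. For $e_i=uv$, we may use $h_{e_i}=(s_{w_i}-s_u)(s_{w_i}-s_v)$. At a root of $f'$, the value $s_{w_i}$ can then differ from the value at an end of $e_i$ only if $e_i$ is cut. By (b), $\pi_{i+1}\in e_i$ and $\pi_i\in e_{i+1}$. No root cuts both edges. Therefore
\[
 g=\sum_{i=0}^{N-1}(-1)^i(s_{w_i}-s_{\pi_{i+1}})(s_{w_{i+1}}-s_{\pi_i})
\]
vanishes on $R(f')$. The terms $s_{w_i}s_{\pi_i}$ with $0<i<N$ cancel. The remaining terms lie on $w_iw_{i+1}$, $\pi_i\pi_{i+1}$, $w_0\pi_0$ and $w_N\pi_N$, all of which are edges of $G'$. So $g\in Q(G')$. Its coefficient on $w_0w_1$ is $1$, while that of $f'$ is $0$. Hence $f'$ is not a facet of $G'$.
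\end{proof}

Lemmas~\ref{lem:no} and~\ref{lem:yes} prove Theorem~\ref{thm:hard}.

\section{Concluding remarks}\label{sec:end}

Theorem~\ref{thm:necessary} answers the question of \cite{AII} when $G$ is $130$-connected and $G'$ has no exceptional edge. By Theorem~\ref{thm:hard}, unless $\mathrm{NP}=\mathrm{coNP}$, no condition that can be certified in polynomial time characterizes all facet preserving pairs.

We have not characterized the pairs without exceptional edges when $G$ has low connectivity. The constant $130$ is not optimized, and by Remark~\ref{rem:three} the best constant is at least $4$. We also do not know whether the problem of Theorem~\ref{thm:hard} belongs to coNP.

\end{document}
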